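# Exact and faithful discretization of hybrid time Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hommersom, van der Heijden and Lucas associated a discrete-time graph with a continuous time Bayesian network observed at finitely many time points, and showed that d-separation in this graph implies conditional independence. We strengthen this result in three ways, for finite-state continuous time and first-order hybrid time networks with arbitrary feedback among the continuous-time variables. First, we give a network with finite hidden variables that reproduces the sampled distribution exactly. Second, d-separation in this network is equivalent to conditional independence for almost all parameters, and for every positive choice of contact-process parameters on binary variables. Third, it is the least structure that is exact for all parameters among *staged* networks, a class containing the earlier construction. Within this class we also prove lower bounds on the approximation error and on the number of hidden states.

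*Keywords:* Continuous time Bayesian networks; Hybrid time Bayesian networks; Faithfulness; Hidden variables

## 1. Introduction

A process that evolves in continuous time is usually recorded at only a few moments. Continuous time Bayesian networks (CTBNs) describe such processes by a graph of direct influences [2], but the recorded values do not factorize according to that graph. Between two observations, influence travels along whole paths, and variables with a common ancestor become entangled.

Liu et al. [1] introduced hybrid time Bayesian networks (HTBNs), which combine continuous-time and discrete-time variables, and studied this problem in order to reduce inference to ordinary Bayesian networks (BNs). Their *representative BN* has one hidden variable for each entangled pair. Their main result [1, Theorems 2 and 3] says that, for a CTBN, every d-separation in this network is a conditional independence of the sampled process. It does not say whether the graph shows all independences, whether it can carry the sampled distribution, or which parts of it are necessary.

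In this paper we settle these questions for finite state spaces, finitely many time points and discrete delays of at most one. We define the *reach network*, which has at most one hidden variable per time interval for each source component of the continuous-time graph, and prove the following.

- The reach network represents the sampled distribution exactly, for all parameters (Theorem 1).
- Its d-separations are exactly the conditional independences, for almost all parameters and for every member of an explicit binary family (Theorem 3). For CTBNs this gives the generic converse of the theorem of [1].
- Among staged networks (Definition 3.1), the structures that are exact for all parameters are those that dominate the reach network (Theorem 5). Pairwise hidden variables fail, on an open set of parameters, once a continuous-time variable reaches two others through continuous-time variables (Theorem 4). For almost all parameters, the number of hidden states must be exponential in the number of variables so reached (Theorem 6).

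The main difficulty lies in the second result. For an ordinary BN one can choose each table separately so as to activate a given path [3]. Here the same intensities act in every interval, and the transition probabilities are entries of a matrix exponential. We use instead a known correlation inequality for the contact process [4–6], and determine exactly when it is strict.

Section 2 gives an example and Section 3 fixes notation. Section 4 defines reach networks, and Section 5 characterizes their independences and their minimality. Section 6 discusses related work. All proofs are in Appendix A.

## 2. Motivating example

The heart failure model of [1] contains the continuous-time chain HA → LHT → TROP, for heart attack, loss of heart tissue and troponin. At each positive time point, the representative BN gives these three variables three independent hidden parents, one per pair.

Consider intensities for which HA switches quickly and each of the other variables copies its parent more quickly still. Whatever the previous observation was, the next one is then close to three copies of one fair bit. Independent pairwise causes cannot produce this distribution. We will see that the error, however the tables are fitted, is at least nearly half a bit per interval. A single hidden parent of all three variables removes it.

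Now add a discrete-time treatment $D$ with an arc into HA. Within one interval, the treatment also affects LHT and TROP. The hybrid construction of [1, Definition 5.3] connects $D$ only to HA, and therefore asserts an independence that fails for almost all parameters.

## 3. Preliminaries

Every variable has a finite set of states that includes $0$ and $1$. We identify nodes with random variables, and write $\mathrm{Val}(Z)$ for the set of joint states of a set $Z$. We abbreviate $Z\cup\{i\}$ to $Zi$.

### 3.1. Bayesian networks

A walk in an acyclic directed graph may repeat nodes. It is *open given $Z$* if every collider on it is in $Z$ and no other node on it is in $Z$. Disjoint sets $I,J$ outside $Z$ are d-separated given $Z$ exactly when no open walk joins them [7]. In a BN, d-separation implies conditional independence [8].

A graph with visible and hidden nodes *represents* a distribution $P$ if $P$ is the visible marginal of a BN with that graph and finite hidden state spaces.

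### 3.2. Hybrid time Bayesian networks

An HTBN [1] has continuous-time variables $\mathbf C\neq\varnothing$, discrete-time variables $\mathbf D$, an initial BN, and a transition graph.

- Each $Y\in\mathbf C$ has parents in $(\mathbf C\cup\mathbf D)\setminus\{Y\}$, and an intensity matrix for each state of these parents. The subgraph $G_{\mathbf C}$ on $\mathbf C$ may have cycles.
- Each variable in $\mathbf D$ has a probability table. Its continuous-time parents have delay $0$, and its discrete-time parents have delay $0$ or $1$. The arcs of delay $0$ form no cycle.

A CTBN is the case $\mathbf D=\varnothing$.

Fix an initial segment $\mathbf A$ of $\{0,1,2,\dots\}$ and a finite set $\mathbf B\subset[0,\infty)$ with $0\in\mathbf A\subseteq\mathbf B$ and $|\mathbf B|\ge2$. Let $s(\beta)$ be the successor of $\beta$ in $\mathbf B$, and put $a(\beta)=\max\{\alpha\in\mathbf A:\alpha\le\beta\}$. On $(\beta,s(\beta)]$, the variables $\mathbf C$ jump one at a time according to their intensity matrices, with discrete-time parents held at their values at $a(\beta)$. If $s(\beta)\in\mathbf A$, the variables $\mathbf D_{s(\beta)}$ are then drawn from their tables. This defines a distribution $P_\theta$ on the visible nodes $\mathbf U=\mathbf C_{\mathbf B}\cup\mathbf D_{\mathbf A}$.

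The parameter $\theta$ lists the free table entries and the off-diagonal intensities. Transition parameters do not vary with time. Let $\Theta$ be the open set on which all table entries and off-diagonal intensities are positive, and let $\overline\Theta$ be its closure. For $\theta\in\Theta$, the distribution $P_\theta$ is strictly positive. *Almost all* means all $\theta\in\Theta$ outside a closed set of Lebesgue measure zero, which may depend on the time points.

### 3.3. Stages

The nodes of $\mathbf U$ are generated in a sequence of *stages*. Each set $\mathbf C_{s(\beta)}$ is an *interval stage*. Each remaining node is a *table stage* by itself. We order the stages by time. At equal times the interval stage comes first, and the table stages follow in a fixed topological order.

**Definition 3.1** *(Staged network).* A staged network is a graph on $\mathbf U$ and finitely many hidden nodes such that:

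1. every arc between visible nodes goes from an earlier stage to a later one;
2. every hidden node has no parents, and all its children lie in one stage.

The representative BNs of [1] are staged networks in which each hidden node has two children.

## 4. Reach networks

### 4.1. General idea

The random jumps of a variable during an interval can affect only its descendants. Every variable lies below some source component of $G_{\mathbf C}$, and its descendants are also descendants of that component. All the randomness of an interval can therefore be stored at the source components.

### 4.2. Model definition

For $Y\in\mathbf C$, let $\mathrm{an}(Y)$ be its set of ancestors in $G_{\mathbf C}$, including $Y$. A *source* is a strongly connected component of $G_{\mathbf C}$ that receives no arc from another component. Its *reach* is the set of its descendants in $G_{\mathbf C}$, including the source itself. Two variables have a common ancestor in $G_{\mathbf C}$ exactly when they lie in a common reach.

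**Definition 4.1** *(Reach network).* The reach network $M$ has visible nodes $\mathbf U$. A node in a table stage keeps the parents it has in the HTBN. The parents of $Y_{s(\beta)}$, for $Y\in\mathbf C$, are:

1. $X_\beta$, for every $X\in\mathrm{an}(Y)$;
2. $D_{a(\beta)}$, for every $D\in\mathbf D$ with an arc into $\mathrm{an}(Y)$;
3. a hidden root $H^R_{s(\beta)}$, for every reach $R$ with $Y\in R$ and $|R|\ge2$.

**Example 4.1.** In Section 2 the only reach is $\{\mathrm{HA},\mathrm{LHT},\mathrm{TROP}\}$. Each interval has one hidden node. Both this node and the treatment are parents of all three variables.

### 4.3. Factorization

**Theorem 1.** *For every $\theta\in\overline\Theta$, the reach network represents $P_\theta$. Each hidden variable can be chosen to have at most $|\mathrm{Val}(\mathbf C)|^2\,|\mathrm{Val}(\mathbf D)|$ states.*

## 5. Discrete-time characterization

Theorem 1 implies that every d-separation in $M$ is an independence. In Section 5.1 we prove the converse. In Section 5.2 we show what any exact staged network must contain, and in Section 5.3 we return to representative BNs.

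### 5.1. Independence structure

**Definition 5.1** *(Contact parameters).* Let all variables be binary. For each intensity model and each initial or transition table, with variable $Y$, choose positive numbers $h_Y,\mu_Y$ and a positive number $\lambda_{XY}$ for every parent $X$. Put
$$\nu_Y=h_Y+\sum_X\lambda_{XY}X .$$
In an intensity model, $Y$ jumps from $0$ to $1$ at rate $\nu_Y$ and from $1$ to $0$ at rate $\mu_Y$. In a table,
$$P(Y=1\mid\text{parents})=\frac{\nu_Y}{\nu_Y+\mu_Y}\bigl(1-e^{-\nu_Y-\mu_Y}\bigr).$$

These are the rates of a contact process with spontaneous infection. The table is obtained by running the same dynamics from state $0$ for one unit of time, with the parents held fixed.

Write $g(Z)$ for the probability that all nodes in $Z$ equal $0$.

**Lemma 2.** *For any contact parameters, distinct $i,j\in\mathbf U$ and $Z\subseteq\mathbf U\setminus\{i,j\}$,*
$$g(Zij)\,g(Z)\ \ge\ g(Zi)\,g(Zj).$$
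*The inequality is strict if and only if $i$ and $j$ are d-connected given $Z$ in $M$.*

**Theorem 3.** *Fix an HTBN graph, its state spaces and the time points. For almost all $\theta$, and all pairwise disjoint $I,J,Z\subseteq\mathbf U$,*
$$I\perp\!\!\!\perp_M J\mid Z\quad\Longleftrightarrow\quad I\perp\!\!\!\perp_{P_\theta}J\mid Z .$$
*For binary variables, the equivalence holds for all contact parameters and all choices of time points.*

Since $I,J,Z$ are arbitrary, the theorem covers variables that are never observed and variables that are observed at different times.

### 5.2. Necessary structure

We first bound the cost of hidden variables with too few children. Kullback–Leibler divergence is measured in bits.

**Theorem 4.** *Let $R$ be a reach of size $d\ge2$ and $N$ a staged network. For each $\beta\in\mathbf B\setminus\{0\}$, suppose that no hidden node of $N$ has more than $m_\beta$ children in $R_\beta$, where $1\le m_\beta\le d$. For every $\eta>0$ there is a nonempty open subset of $\Theta$ on which*
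$$\mathrm{KL}(P_\theta\,\|\,Q)\ \ge\ \sum_{\beta\in\mathbf B\setminus\{0\}}\Bigl(\frac d{m_\beta}-1\Bigr)-\eta$$
*for every distribution $Q$ represented by $N$.*

**Definition 5.2** *(Domination).* A staged network $N$ dominates $M$ if it contains every arc of $M$ between visible nodes, and the children of each hidden node of $M$ have a common hidden parent in $N$.

**Theorem 5.** *A staged network represents $P_\theta$ for all $\theta\in\Theta$ if and only if it dominates $M$.*

The hidden variables must also be large.

**Theorem 6.** *Let $R$ be a reach of size $d\ge2$. For almost all $\theta$, in every BN with a staged graph and visible marginal $P_\theta$, the hidden parents of each interval stage have at least $2^{(d-1)/4}$ joint states.*

**Example 5.1.** Take a CTBN with $n\ge2$ binary variables, all reachable from one of them. By Theorems 1 and 6, for almost all parameters the least number of hidden bits per interval in an exact staged network lies between $(n-1)/4$ and $2n$. This holds even for a star, where each node of an interval stage has at most two visible parents in $M$.

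### 5.3. Consequences for representative BNs

For a CTBN, the network of [1, Theorem 3] consists of the initial graph, the arcs $X_\beta\to Y_{s(\beta)}$ for $X\in\mathrm{an}(Y)$, and, at each positive time, a hidden parent for each pair with a common ancestor. We include the cases $X=Y$ and $\beta=0$, as is done in the worked model of [1, Section 6].

**Corollary 7.**

1. *For a CTBN and almost all $\theta$, the d-separations among visible nodes of the representative BN are exactly the independences of $P_\theta$.*
2. *That network represents $P_\theta$ for all $\theta\in\Theta$ if and only if every reach has at most two elements. If a reach has size $d\ge3$, then for each $\eta>0$ the divergence from $P_\theta$ to any distribution it represents is at least $(|\mathbf B|-1)(d/2-1)-\eta$ on a nonempty open set of parameters.*
3. *In an HTBN, suppose that $D\in\mathbf D$ has an arc into $\mathrm{an}(Y)$ but none into $Y\in\mathbf C$. Then the network of [1, Definition 5.3] has a d-separation that fails to be an independence for almost all $\theta$.*

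Thus no fitting procedure, including the EM algorithm of [1], can make the pairwise construction exact in general.

## 6. Discussion

We have determined the independences that a hybrid time model imposes on its sampled values, and the least staged structure that carries all its sampled distributions. The closest earlier work is [1], from which we take the model and the idea of expressing entanglement by hidden variables.

Meek [3] proved generic faithfulness for discrete BNs with freely chosen tables, and Boeken, Forré and Mooij [9] extended it to further classes of BNs. Our passage from one faithful model to almost all follows the same pattern. For diffusions, Boege et al. [10] characterized the independences of stationary distributions. Boeken and Mooij [11] and Kempf, Kilbertus and Manten [12] proved Markov properties for paths and path segments of stochastic differential equations. Theorem 3 differs in giving both directions for the values of a time-homogeneous finite-state process at any finite set of times.

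The weak inequality in Lemma 2 is essentially known. For contact processes, inequalities of this kind are due to Belitsky et al. [4], van den Berg, Häggström and Kahn [5], and Liggett [6]. We rederive it because the same calculation yields the new part, which is the identification of its equality cases with d-separation. Equality cases of other correlation inequalities are studied by Chan and Pak [13].

It is known that pairwise hidden causes are weaker than one common cause [14,15]. The use of Finner's inequality [16] to constrain such networks comes from Renou et al. [17]. The reduction to finite hidden variables in Theorem 1 is the convexity argument of Rosset, Gisin and Wolfe [18].

Our lower bounds concern staged networks only. If arcs within a stage are allowed, a complete graph represents every distribution without hidden variables, although it shows no independences. Theorem 4 concerns an open set of parameters, and pairwise models may fit well elsewhere. The best constant in the exponent of Theorem 6 remains open.

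## Appendix A. Proofs

We use two observations throughout.

**(A)** Probabilities under $P_\theta$, and the transition probabilities of each stage, are polynomials in table entries and entries of matrix exponentials. They extend to real-analytic functions on the whole Euclidean parameter space. Hence a polynomial in these quantities that is nonzero at one point of $\overline\Theta$ is nonzero for almost all $\theta$.

**(B)** In a BN with a staged graph, let $W$ be a stage and $F$ the union of the earlier stages. The hidden parents of $W$ are mutually independent and independent of $F$. Given these parents and $F$, the nodes of $W$ are independent.

Moreover, if $x\in F$ is not a parent of $y\in W$, then $x$ and $y$ are d-separated given $F\setminus\{x\}$. Indeed, a walk that leaves $y$ through a visible parent is blocked there. A walk that leaves through a child or a hidden parent must pass a collider outside $F$ before it can reach $F$.

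**Proof of Theorem 1.** Table stages keep their tables, so it suffices to represent the transition kernel of one interval stage.

Choose $\omega$ larger than all exit rates. Give each $X\in\mathbf C$ an independent Poisson process $N_X$ of rate $\omega$ on the interval, with independent uniform marks. At each point of $N_X$, use the mark to update $X$ according to the stochastic matrix $\mathrm{Id}+Q_X/\omega$, where $Q_X$ is its intensity matrix for the current parent states. Break ties by a fixed order of the variables. This process has the required intensities.

The set $\mathrm{an}(Y)$ contains the continuous-time parents of all its members. Hence $Y_{s(\beta)}$ is a measurable function of its visible parents in $M$ and of the processes $N_X$, $X\in\mathrm{an}(Y)$.

Assign every $X$ to one reach containing it, and let $H^R$ collect the processes assigned to $R$. The variables $H^R$ are independent. If $X\in\mathrm{an}(Y)$ is assigned to $R$, then $Y\in R$. So $Y_{s(\beta)}$ depends on $H^R$ only if $Y\in R$.

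It remains to make the $H^R$ finite. The kernel is a vector with $\ell=|\mathrm{Val}(\mathbf C)|^2|\mathrm{Val}(\mathbf D)|$ entries, and all kernels lie in an affine space of dimension less than $\ell$. Fix $R$, and let $K_h$ be the kernel obtained by setting $H^R=h$ and averaging over the other hidden variables. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, the true kernel is therefore a convex combination of at most $\ell$ kernels $K_h$. Replace the law of $H^R$ by this finite mixture, and repeat for each reach in turn. The kernel and the independence of the hidden variables are preserved.

Finally, if $|R|=1$, sum $H^R$ into the table of its only child. □

**Proof of Lemma 2.** Define
$$r_x(Z)=\frac{g(Zx)}{g(Z)},\qquad \Delta(i,j\mid Z)=\log\frac{g(Zij)g(Z)}{g(Zi)g(Zj)}=\log\frac{r_i(Zj)}{r_i(Z)} .$$
A *triple* $(i,j\mid Z)$ always has $i\ne j$ and $i,j\notin Z$, and is unordered in $i,j$. We have $r_x(Z)\le1$, with equality if $x\in Z$. Thus $\Delta\ge0$ for all triples exactly when every $r_x$ is nondecreasing in $Z$.

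By Theorem 1, d-separation gives $\Delta=0$. We show by induction over the stages that $\Delta\ge0$ always, and that $\Delta>0$ whenever an open walk exists in the part of $M$ built so far. The claim is empty before the first stage. Suppose it holds for the union $F$ of the earlier stages, and let $W$ be the next stage.

*(i) The stage as a process.* Call the nodes of $W$ *live* and those of $F$ *frozen*. By Definition 5.1, the stage results from running a process on $\{0,1\}^{F\cup W}$ for some time $T>0$. Frozen nodes do not change. A live node $y$ jumps to $0$ at rate $\mu_y$, and to $1$ at rate $h_y+\sum_{x\Rightarrow y}\lambda_{xy}x$. Here $x\Rightarrow y$ means that $x$ is a parent in the intensity model or table of $y$.

In an interval stage, the live node $Y_{s(\beta)}$ starts at the value of $Y_\beta$. In a table stage, the live node starts at $0$. A *copy* of a frozen node $x$ is $x$ itself or a live node that starts at the value of $x$. Definition 4.1 gives two facts.

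- If $x\to w$ is an arc of $M$ with $x\in F$ and $w\in W$, then a possibly trivial $\Rightarrow$-path leads from a copy of $x$ to $w$.
- If two live nodes share a hidden parent, then possibly trivial $\Rightarrow$-paths lead to both from one live node.

We run the process on $[0,T+1]$ and regard $g$, $r$ and $\Delta$ as functions of the running time $t$. Every $g(Z)$ is smooth and positive on this interval. For $t>0$ every configuration has positive probability, since this is true of the frozen nodes and all flip rates of live nodes are positive.

At $t=0$ we have $g(Z)=g^F(\pi Z)$. Here $g^F$ refers to the frozen nodes, and $\pi$ replaces copies by their originals and deletes a node that starts at $0$. By the induction hypothesis, every $r_x$ is then nondecreasing in $Z$. So $\Delta\ge0$ for all triples at $t=0$.

*(ii) The derivative of $\Delta$.* Apply the generator to the indicator that all nodes of $Z$ are $0$, take expectations, and divide by $g(Z)$. This gives
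$$\frac{d}{dt}\log g(Z)=-\sum_{y\in Z\cap W}h_y+\sum_{y\in W}\mu_y\,\kappa_y(Z)+\sum_{x\Rightarrow y}\lambda_{xy}\,\iota_{xy}(Z),$$
where
$$\kappa_y(Z)=1_{\{y\in Z\}}\Bigl(\frac{g(Z\setminus\{y\})}{g(Z)}-1\Bigr),\qquad \iota_{xy}(Z)=1_{\{y\in Z\}}\bigl(r_x(Z)-1\bigr).$$

Fix a triple, write $\Delta=\Delta(i,j\mid Z)$, and put $\delta u=u(Zij)+u(Z)-u(Zi)-u(Zj)$ for any set function $u$. The terms $h_y$ cancel under $\delta$, so
$$\dot\Delta=\sum_{y\in W}\mu_y\,\delta\kappa_y+\sum_{x\Rightarrow y}\lambda_{xy}\,\delta\iota_{xy}. \tag{1}$$
For positive $u$ we have the identity
$$\delta u=\frac{u(Zi)u(Zj)}{u(Z)}\bigl(e^{\delta\log u}-1\bigr)+u(Z)\Bigl(\frac{u(Zi)}{u(Z)}-1\Bigr)\Bigl(\frac{u(Zj)}{u(Z)}-1\Bigr). \tag{2}$$

Terms of (1) with $y\notin Zij$ vanish, as do the terms $\delta\iota_{xy}$ with $x\in Z$. Up to exchanging $i$ and $j$, the remaining terms are listed below. The coefficients $c_1,\dots,c_4$ are positive continuous functions of $t$.

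- **(T1)** If $y=i$, then $\delta\kappa_y=(e^{-\Delta}-1)/r_i(Z)$.
- **(T2)** If $y\in Z$ and $Z'=Z\setminus\{y\}$, then
$$\delta\kappa_y=c_1\bigl(e^{\Delta(i,j\mid Z')-\Delta}-1\bigr)+c_2\bigl(1-e^{-\Delta(y,i\mid Z')}\bigr)\bigl(1-e^{-\Delta(y,j\mid Z')}\bigr).$$
- **(T3)** If $y=i$ and $x=j$, then $\delta\iota_{xy}=1-r_j(Zi)$.
- **(T4)** If $y=i$ and $x\notin Zij$, then $\delta\iota_{xy}=r_x(Zi)\bigl(e^{\Delta(x,j\mid Zi)}-1\bigr)$.
- **(T5)** If $y\in Z$ and $x=i$, then $\delta\iota_{xy}=r_i(Z)(1-e^{\Delta})$.
- **(T6)** If $y\in Z$ and $x\notin Zij$, then
$$\delta\iota_{xy}=c_3\bigl(e^{\Delta(i,j\mid Zx)-\Delta}-1\bigr)+c_4\bigl(e^{\Delta(x,i\mid Z)}-1\bigr)\bigl(e^{\Delta(x,j\mid Z)}-1\bigr).$$

Formula (T2) is (2) with $u(S)=g(S\setminus\{y\})/g(S)$, and (T6) is (2) with $u=r_x$. The others follow by direct substitution.

*(iii) Nonnegativity and persistence.* Let $b(t)$ be the maximum of $0$ and all the values $-\Delta$ at time $t$. All coefficients and all $\Delta$'s are bounded on $[0,T+1]$. In the products in (T2) and (T6), each factor is bounded, and is bounded below by a constant times $-b$. The same lower bound, with another constant, then holds for the product. For the other terms use $e^z-1\ge z$, and in (T5) the boundedness of $\Delta$. We obtain a constant $K$ such that, for every triple,
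$$\dot\Delta\ \ge\ -K\bigl(\max(\Delta,0)+b\bigr). \tag{3}$$

The function $b$ is a maximum of finitely many smooth functions. Any triple attaining this maximum has $\Delta\le0$, so by (3) the right derivative of $b$ is at most $Kb$. Since $b(0)=0$, Grönwall's inequality gives $b\equiv0$. Thus $\Delta\ge0$ for all triples and all $t$.

Now (3) reads $\dot\Delta\ge-K\Delta$. Hence a triple with $\Delta>0$ at time $0$ has $\Delta>0$ at time $T$.

*(iv) Four rules.* Let $\Gamma$ be the set of triples with $\Delta>0$ at time $T$. For a triple outside $\Gamma$, the time $T$ is an interior minimum of $\Delta$, so $\dot\Delta=0$ there. When $\Delta=0$, every summand in (T1)–(T6) is nonnegative. All rates are positive, so by (1) each summand vanishes.

Taking contrapositives gives the following rules. In each, the named nodes are distinct and outside $Z$, and $y$ is live.

- **(R1)** If $x\Rightarrow y$, then $(x,y\mid Z)\in\Gamma$.
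- **(R2)** If $x\Rightarrow y$ and $(x,j\mid Zy)\in\Gamma$, then $(y,j\mid Z)\in\Gamma$.
- **(R3)** If $(i,j\mid Z)\in\Gamma$, then $(i,j\mid Zy)\in\Gamma$.
- **(R4)** If $(y,i\mid Z)\in\Gamma$ and $(y,j\mid Z)\in\Gamma$, then $(i,j\mid Zy)\in\Gamma$.

Rule (R1) comes from (T3), because strict positivity of the distribution gives $r_x(Zy)<1$. Rule (R2) comes from (T4). Rules (R3) and (R4) come from the two summands of (T2).

*(v) Following an open walk.* Let $(i,j\mid Z)$ be a triple in $F\cup W$ that has an open walk, and take a shortest one. Live nodes have no children in the part of $M$ built so far. So every interior occurrence of a live node is a collider and belongs to $Z$. No live node occurs twice, since cutting out the part between two occurrences would leave a shorter open walk.

Let $w_1,\dots,w_{k-1}$ be the interior live nodes in order, and put $w_0=i$ and $w_k=j$. These nodes are distinct. Put $Z_F=Z\cap F$. For $u,v\in(F\cup W)\setminus Z_F$, write $u\approx v$ if $u=v$ or $(u,v\mid Z_F)\in\Gamma$. Then
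$$u\approx v\ \text{ and }\ u\Rightarrow y\quad\text{imply}\quad y\approx v. \tag{4}$$
This is trivial if $y=v$, and it is (R1) if $u=v$. Otherwise it is (R3) followed by (R2).

We claim that $w_{l-1}\approx w_l$ for every $l$. Consider the piece of the walk between these nodes.

If the piece contains a hidden node of the current stage, it has the form $w_{l-1}\leftarrow H\to w_l$. Both ends are reached by $\Rightarrow$-paths from one live node $u$. Start from $u\approx u$ and apply (4) along both paths.

Otherwise, deleting the live endpoints of the piece leaves a possibly trivial walk in the earlier part of $M$, between frozen nodes $x$ and $x'$. Each of $x,x'$ is an endpoint or a non-collider of the full walk, so neither is in $Z_F$. The remaining walk is thus open given $Z_F$. Let $\tilde x,\tilde x'$ be any copies of $x,x'$. If they are distinct, then at time $0$
$$\Delta(\tilde x,\tilde x'\mid Z_F)=\begin{cases}\Delta(x,x'\mid Z_F)&\text{if }x\ne x',\\ -\log r_x(Z_F)&\text{if }x=x'.\end{cases}$$
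The first value is positive by the induction hypothesis, and the second because the frozen nodes have a strictly positive distribution. By (iii), $\tilde x\approx\tilde x'$ in all cases. By (i), we can choose the copies so that $\Rightarrow$-paths lead from them to $w_{l-1}$ and $w_l$. Applying (4) proves the claim.

We now show by induction on $l$ that
$$\bigl(i,w_l\mid Z_F\cup\{w_1,\dots,w_{l-1}\}\bigr)\in\Gamma\qquad(1\le l\le k).$$
The case $l=1$ is the claim. For the step, the claim and (R3) give $(w_l,w_{l+1}\mid Z_F\cup\{w_1,\dots,w_{l-1}\})\in\Gamma$, and we apply (R4) with $y=w_l$.

At $l=k$, use (R3) to add the remaining live members of $Z$. This gives $(i,j\mid Z)\in\Gamma$ and completes the induction over the stages. □

**Proof of Theorem 3.** The implication from left to right holds for all $\theta$ by Theorem 1. If $I$ and $J$ are not d-separated given $Z$, then some $i\in I$ and $j\in J$ are d-connected given $Z$. Independence of $I$ and $J$ given $Z$ would force
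$$g(Zij)g(Z)-g(Zi)g(Zj)=0 .$$
Lemma 2 excludes this for all contact parameters.

For general state spaces, use contact parameters on the states $0$ and $1$, and give all other states zero probability and zero incoming intensity. Rows for configurations that never occur are arbitrary. This is a point of $\overline\Theta$ at which the displayed expression is positive. By (A), it is nonzero for almost all $\theta$. There are only finitely many triples. □

**Proof of Theorem 4.** We use the following case of Finner's inequality [16]. Let $f_1,\dots,f_d$ be nonnegative functions of finitely many independent random variables, each variable being an argument of at most $m$ of the functions. Then
$$E\prod_k f_k\le\prod_k\bigl(Ef_k^m\bigr)^{1/m}.$$

Let $\theta\in\Theta$, and let $Q$ be represented by $N$. We may assume that $Q$ is strictly positive, since otherwise the divergence is infinite. Fix an interval stage $\mathbf C_\beta$ and a configuration $u$ of the earlier stages, and put $m=m_\beta$. Let $q_0,q_1,q_2$ be the probabilities under $Q(\cdot\mid u)$ that $R_\beta$ is all $0$, all $1$, or neither. Define $p=(p_0,p_1,p_2)$ in the same way from the transition kernel of the HTBN.

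For $c\in\{0,1\}$ and $Y\in R$, let $f_Y$ be the probability that $Y_\beta=c$ given $u$ and the hidden parents of $Y_\beta$. Since $f_Y^m\le f_Y$, observation (B) and Finner's inequality give
$$q_c\le\prod_{Y\in R}Q(Y_\beta=c\mid u)^{1/m},\qquad\text{and hence}\qquad q_0q_1\le4^{-d/m}.$$
By the data processing inequality, the divergence between the two conditional laws of the stage is at least
$$\sum_{c=0}^2p_c\log_2\frac{p_c}{q_c}\ \ge\ \frac{2d}{m}\min(p_0,p_1)-\mathrm{Ent}(p), \tag{5}$$
where $\mathrm{Ent}$ is entropy in bits. The right side tends to $d/m-1$ as $p\to(\frac12,\frac12,0)$.

We now approach this limit for all intervals and all $u$ at once. Choose a spanning out-tree of $R$ in $G_{\mathbf C}$, rooted in its source. Reset the root to a fair bit at rate $\omega$. At rate $\omega^2$, set each other variable of $R$ to $1$ if its tree parent is $1$, and to $0$ otherwise. With any choice of the remaining parameters, this is a point of $\overline\Theta$.

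In an interval of length $T$, put $\tau=\omega^{-3/2}$ and divide the final period of length $\tau$ into $d-1$ equal parts. List the non-root variables with parents before children. Consider the event that the root is reset before the final period but not during it, and that the $k$th listed variable is updated in the $k$th part, for every $k$. For large $\omega$ its probability is at least
$$1-e^{-\omega(T-\tau)}-\omega\tau-d\,e^{-\omega^2\tau/d},$$
which tends to $1$. On this event all of $R$ ends at the root's last fair bit. So $p\to(\frac12,\frac12,0)$ from every starting configuration.

There are finitely many intervals and configurations, and the kernels are continuous in $\theta$. For large $\omega$, this point therefore has a neighbourhood on which the right side of (5) always exceeds $d/m_\beta-1-\eta/|\mathbf B|$. Its intersection with $\Theta$ is a nonempty open set. The chain rule for divergence finishes the proof, since table stages contribute nonnegative terms. □

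**Proof of Theorem 5.** Suppose that $N$ dominates $M$. Store each hidden variable of Theorem 1 as a coordinate of a hidden node of $N$ that covers its children. Make unused hidden nodes constant and ignore extra arcs. This represents $P_\theta$.

Conversely, suppose that $N$ represents $P_\theta$ for all $\theta\in\Theta$. If a visible arc $x\to y$ of $M$ were missing from $N$, then (B) would give $x\perp\!\!\!\perp y\mid F\setminus\{x\}$ for all these distributions. This contradicts Theorem 3, since the arc is an open walk in $M$.

If some $R_\beta$, with $\beta>0$ and $R$ a reach of size $d\ge2$, had no common hidden parent in $N$, apply Theorem 4 with $m_\beta=d-1$ and with the value $d$ at all other times. For $\eta<1/(d-1)$ the divergence is positive, which is again a contradiction. □

**Proof of Theorem 6.** Fix an interval stage, and condition on all earlier nodes being $0$. For $S\subseteq R$, let $f(S)$ be the probability that all of $S$ equals $0$ at the end of the interval. For disjoint $L,L'\subseteq R$ of equal size, form the square matrix
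$$\Phi=\bigl(f(I\cup J)\bigr)_{I\subseteq L,\ J\subseteq L'} .$$
If the hidden parents of the stage have $h$ joint states, then by (B) the matrix $\Phi$ is a sum of $h$ matrices of rank at most one. By (A), it suffices to find $L,L'$ with $|L|\ge(d-1)/4$ and a point of $\overline\Theta$ at which $\det\Phi\ne0$.

Take a spanning out-tree of $R$. Repeatedly remove the parent of a deepest leaf together with its remaining children, until at most the root is left. This gives disjoint stars, each with at least one leaf, covering at least $d-1$ variables. Let each centre jump from $0$ to $1$ at rate $1$. Let each leaf jump from $0$ to $1$, at a rate specified below, while its centre is $1$. Set all other intensities to zero.

For a star with one leaf $v$ and centre $c$, put $c$ in $L$ and $v$ in $L'$, and give $v$ rate $1$. Since $f(\{c,v\})=f(\{c\})$, the matrix of this star has determinant $f(\{c\})(1-f(\{v\}))>0$.

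For a star with $n\ge2$ leaves, put $k=\lfloor n/2\rfloor$ leaves in each of $L$ and $L'$. In each group assign the rates $1,2,4,\dots,2^{k-1}$, and give an unused leaf rate $0$. Let $\tau$ be the time that the centre spends in state $1$. Indexing subsets by their total rates, the matrix of this star is
$$\bigl(E\,e^{-(p+q)\tau}\bigr)_{0\le p,q<2^k}.$$
This is the Gram matrix of the first $2^k$ powers of $e^{-\tau}$. It is positive definite because $e^{-\tau}$ has infinite support.

The stars evolve independently, so $\Phi$ is the Kronecker product of their matrices and is nonsingular. A star with $n$ leaves contributes $\max(1,\lfloor n/2\rfloor)\ge(n+1)/4$ variables to $L$. Hence $|L|\ge(d-1)/4$. □

**Proof of Corollary 7.** For a CTBN, the representative BN and $M$ have the same visible arcs, and the same pairs of nodes share a hidden parent. A walk between visible nodes meets a hidden node only in a segment $w\leftarrow H\to w'$. Such segments can be exchanged between the two graphs without affecting openness. So the graphs have the same visible d-separations, and part 1 follows from Theorem 3.

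The representative BN dominates $M$ exactly when every reach has at most two elements. Part 2 follows from Theorem 5, and from Theorem 4 with $m_\beta=2$.

In part 3, the arc $D_0\to Y_{s(0)}$ belongs to $M$ but not to the network of [1, Definition 5.3]. By (B), that network d-separates these two nodes given the other nodes at time $0$. By Theorem 3, they are dependent given those nodes for almost all $\theta$. □
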